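# SEMIGROUP TRANSPORT ON THE CRYSTAL MANIFOLD WITHOUT REGULARITY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Few-step crystal generators learn long jumps of a flow from a composition law and a boundary condition. The guarantees for Semigroup Riemannian Transport Flow (SRTF) assume a smooth velocity, and its sampler bound is exponential in a Lipschitz constant. On the crystal manifold, however, even an empirical data law has a discontinuous velocity. We remove the regularity assumptions on both the data and the learned field. On $\mathbb R^m\times\mathbb T^d$ with the Gaussian–uniform prior, for **every** data law with bounded Euclidean part, the midpoint composition law and a set-valued boundary condition characterize the finite-horizon velocity. With probability $1-\eta$, the error of the unmodified deterministic sampler at times above $t_{\min}$ is linear in its accumulated defect $\delta$, with constant $t_{\min}^{-\gamma}$. For a bounded field the final error is $O(\delta^{1/\gamma})$. The exponent $\gamma$ depends only on the dimensions, the data radius and $\eta$, and one set of good prior draws serves all learned fields and step counts. A three-point example shows that the linear rate is optimal and that the second-order rate of SRTF fails without smoothness.

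## 1 INTRODUCTION

A few-step generator replaces the integration of a velocity $v_\star$ by a small number of jumps. The exact jump from time $t$ down to $r$ uses the average of $v_\star$ along the trajectory,

$$u_\star(z_t,r,t)=\frac1{t-r}\int_r^t v_\star(z_s,s)\,ds. \tag{1}$$

SRTF (Anonymous, 2027) learns this field for crystals, and two results justify it. Its Proposition 1(i)–(ii) characterizes $u_\star$, among continuous Lipschitz fields, by the composition law and the boundary value $v_\star$, assuming that $v_\star$ is $C^1$ and Lipschitz. Its Theorem 1 assumes $v_\star\in C^3$ and an $L_z$-Lipschitz $u_\star$. It bounds the error of $K$ steps by $e^{L_z}(\epsilon_{\rm hor}+CK^{-2})$, where $\epsilon_{\rm hor}$ is a uniform approximation error.

These hypotheses restrict the data severely. At $t=1$, each torus component of $v_\star$ is a sawtooth convolved with a marginal of the data, so it jumps whenever that marginal has an atom. Early stopping does not help, since the jumps are present from the first step. Grönwall's inequality is then unavailable, and no continuous network approximates $v_\star$ uniformly.

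We use a monotonicity property of the flow in place of smoothness:

> Along a generative trajectory, the data points compatible with the current state lie in a shrinking cube. Errors can be amplified only as much as the weighted mass of that cube decreases.

**Contributions.** **(1)** Semigroup identification for arbitrary bounded data and possibly discontinuous fields (Theorem 1). **(2)** A pathwise bound for the deterministic sampler on the full noncompact crystal manifold, containing no Lipschitz constant and valid for every $K\ge1$ (Theorem 2). It gives a Wasserstein rate uniform over data laws (Corollary 1). **(3)** Examples showing that the linear rate cannot be improved and that the boundary condition cannot be imposed only almost everywhere (Section 4).

## 2 RELATED WORK

**Few-step generation.** The composition law underlies shortcut models (Frans et al., 2025). Boffi et al. (2025) characterize flow maps by it, and Woo et al. (2026) do so on manifolds. Boffi et al. prove Wasserstein bounds, exponential in a Lipschitz constant, for their two differential objectives but not for the semigroup objective.

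**Sampler guarantees.** For Riemannian flow matching with Euler steps, Guan et al. (2026) obtain total variation rates from a $C^2$ velocity and control of derivatives of the learning error. Mena et al. (2025) treat nonsmooth velocities on convex domains under conditions on the densities. In Euclidean space, Li et al. (2024) allow general bounded data but require accurate Jacobians, and Stéphanovitch (2026) uses a one-sided Lipschitz learned drift. Distribution-free local derivative bounds for the Gaussian flow appear in arXiv:2612.37978. Zhou (2026) shows that small error under the training marginals does not by itself control a sampler. We accordingly measure errors at the states the sampler visits.

**Discontinuous equations.** Convexifying a field over small neighborhoods is classical (Filippov, 1988). The idea that transversality and bounded directional variation give uniqueness is due to Bressan (1988); see also Bressan & Shen (1998). Our weighted distance is in that tradition. The theories of Crippa & De Lellis (2008) and Bianchini & Bonicatto (2020) concern flows of bounded compression, a property that a learned sampler need not have.

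**Positioning.** Dyadic splitting of jumps is taken from the SRTF uniqueness proof, and summing the residuals is the usual sewing argument (Gubinelli, 2004). The new ingredient is a stability estimate against arbitrary deterministic perturbations, which handles the discontinuous torus kernel and the Gaussian kernel together.

## 3 SEMIGROUP TRANSPORT FOR ARBITRARY DATA

**Setting.** Let $\mathcal M=\mathbb R^m\times\mathbb T^d$, with $\mathbb T=\mathbb R/\mathbb Z$ and $m+d\ge1$. In a crystal $z=(x,f)$, the vector $x$ holds the atom types and lattice, and $f$ holds the fractional coordinates. We lift paths to $\mathbb R^{m+d}$ and use $\|z\|=\max(|x|_2,|f|_\infty)$. Superscripts $E,F$ denote the two components of a velocity. The letters $C,c$ denote positive absolute constants.

The prior is $p_1=N(0,I_m)\otimes\mathrm{Unif}$. **The only assumption on the data law $p_0$ is that $|x|\le R$ almost surely.** Let $p_t$ be the law of the geodesic bridge $((1-t)X+tG,\ F+tU)$. Here $(X,F)\sim p_0$, $G\sim N(0,I_m)$ and $U\sim\mathrm{Unif}(Q)$ are independent, with $Q=(-\frac12,\frac12)^d$. Generation runs from $t=1$ to $t=0$. For $\eta\in(0,1)$ put

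$$\ell=m+d+R^2+\log(1/\eta).$$

### 3.1 Stability of the marginal flow

Let $\mu$ be the periodic lift of $p_0$, with integration variable $z'=(x',f')$. For $P=(z,t)$ with $0<t\le1$, define

$$B_P=f+tQ,\qquad \xi_P=\frac{x-(1-t)x'}t,\qquad k(\xi)=e^{-|\xi|^2/2},$$

$$Z(P)=\int_{f'\in B_P}k(\xi_P)\,d\mu,\qquad v_\star(P)=\frac1{Z(P)}\int_{f'\in B_P}\frac{z-z'}t\,k(\xi_P)\,d\mu. \tag{2}$$

Set $v_\star=0$ where $Z=0$. The density of $p_t$ is $(2\pi)^{-m/2}t^{-m-d}Z$, and $v_\star$ is the conditional mean of the bridge velocity $(G-X,U)$. We have $Z\le1$, $|v_\star^F|_\infty\le\frac12$ and $|v_\star^E|\le(|x|+R)/t$.

Let $V_\rho(z,t)$ be the closed convex hull of the values of $v_\star$ at points within $\rho$ of $(z,t)$ in both state and time. A continuous field can take values in $V_\rho$ across a jump of $v_\star$, as local averages of $v_\star$ do. A *$\rho$-path* is an absolutely continuous path $\hat z$ with $d\hat z_t/dt\in V_\rho(\hat z_t,t)$ almost everywhere. A *trajectory* is a $0$-path.

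For $t_{\min}\in(0,\frac12]$, call a trajectory *$(\Lambda,t_{\min})$-stable* if:

- $\Lambda\ge\max(1/t_{\min},\,1+R+|x_t|)$ for all $t\in[t_{\min},1]$;
- for $0<\rho\le1/\Lambda$, every $\rho$-path on an interval $[r,t]\subset[t_{\min},1]$ with $\|\hat z_t-z_t\|\le\rho$ stays within $\Lambda\rho$ of the trajectory.

**Proposition 1 (Pathwise stability).** *Almost every prior draw $z_1$ starts exactly one trajectory $(z_t)_{t\in[0,1]}$, and $z_t\sim p_t$ for every $t$. Almost surely this trajectory has $Z>0$ on $(0,1]$ and is stable for every $t_{\min}$ with some finite $\Lambda$. For each $t_{\min}$, with probability at least $1-\eta$ one can take*

$$\Lambda=t_{\min}^{-C(d+1)\ell}.$$

*When $m=0$, the same holds with $\Lambda=(\eta\,t_{\min}^d)^{-Cd}$.*

Let $\Omega_\star\subset\mathcal M\times(0,1]$ be the union of the graphs of this full-measure family of trajectories. By stability, each point of $\Omega_\star$ has a unique continuation to smaller times. Thus (1) defines $u_\star$ on $\Omega_\star$, whose time sections have full $p_t$-measure.

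### 3.2 Identification

A field $w$ defines jumps $\Psi_{r,t}(z)=z-(t-r)w(z,r,t)$. With $s=(r+t)/2$, its semigroup residual is

$$\mathcal R[w](z,r,t)=(t-r)w(z,r,t)-(t-s)w(z,s,t)-(s-r)w(\Psi_{s,t}(z),r,s).$$

Call $w$ *consistent* on a set $\Omega\subset\mathcal M\times(0,1]$ if it satisfies two conditions.

**(S)** For $(z,t)\in\Omega$ and $0<r<t$, we have $(\Psi_{r,t}(z),r)\in\Omega$ and $\mathcal R[w](z,r,t)=0$.

**(B)** Suppose $(z^j,t^j)\in\Omega$ converges to $(z,t)$, where $t>0$ and $Z(z,t)>0$, and suppose $0<t^j-r^j\to0$. Then $\operatorname{dist}(w(z^j,r^j,t^j),V_\rho(z,t))\to0$ for every $\rho>0$.

Where $v_\star$ is continuous, (B) is the ordinary boundary condition $w\to v_\star$. Every continuous field whose diagonal is a version of the marginal velocity satisfies (B).

**Theorem 1 (Semigroup identification).** ***(i)*** *The field $u_\star$ is consistent on $\Omega_\star$.* ***(ii)*** *If $w$ is consistent on $\Omega$, then $w(z,r,t)=u_\star(z,r,t)$ for all $(z,t)\in\Omega\cap\Omega_\star$ and $0<r<t$. Equality extends to $r=0$ if $w$ is bounded on bounded sets and its residual also vanishes at $r=0$.*

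### 3.3 Sampling

The $K$-step sampler starts at $\hat z_1=z_1$ and sets $\hat z_{t-1/K}=\Psi_{t-1/K,t}(\hat z_t)$.

The two halves of a jump $(z,r,t)$ are $(z,s,t)$ and $(\Psi_{s,t}(z),r,s)$. For the analysis only, halve each of the sampler's jumps recursively to depth $n\ge0$. Call the resulting jumps of length $h=2^{-n}/K$ *leaves*, and the jumps that were split *inner*. For $\rho\ge0$, define the *defect* of the run by

$$\mathcal D=\rho+h+\sum_{\rm leaves}h\operatorname{dist}\big(w(z,r,t),V_\rho(z,t)\big)+\sum_{\rm inner}\|\mathcal R[w](z,r,t)\|. \tag{3}$$

If the leaf distances are at most $\epsilon_{\rm loc}$ and $\|\mathcal R[w]\|\le(t-r)\epsilon_{\rm sg}$, then $\mathcal D\le\rho+2^{-n}/K+\epsilon_{\rm loc}+n\epsilon_{\rm sg}$. In particular, $\mathcal D$ can be small at $K=1$.

**Theorem 2 (Sampler error).** *Let $\gamma=C_0(d+1)\ell$, with $C_0$ a sufficiently large absolute constant.*

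***(i)*** *For each $t_{\min}\in(0,\frac12]$ there is a set of prior draws of probability at least $1-\eta$ on which the following holds simultaneously for all $w,K,n,\rho$. If $\mathcal D\le t_{\min}^{\gamma}$, then*

$$\|\hat z_t-z_t\|\le t_{\min}^{-\gamma}\,\mathcal D\qquad\text{at every grid time }t\ge t_{\min}.$$

*On the same set, $\mathcal D$ may be replaced by $\epsilon$ if each step ends within $\epsilon/K$ of the endpoint of a trajectory segment through its starting point.*

***(ii)*** *For each $\delta\in(0,1]$ there is a set of prior draws of probability at least $1-\eta$ on which, simultaneously for all $w,K,n,\rho$ with $\mathcal D\le\delta$,*

$$\|\hat z_0-z_0\|\le C\big(W+\sqrt\ell\big)\,\delta^{1/\gamma}.$$

*Here $W$ is the largest value of $\|w\|$ on the leaves, and $z_0\sim p_0$.*

Under the hypotheses of SRTF, the last sentence of (i) applies with $\epsilon=\epsilon_{\rm hor}+O(K^{-2})$. It recovers the second-order bound at positive times, with an amplification factor independent of $L_z$.

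**Corollary 1 (Uniform distributional rate).** *Let $w$ be Borel with $\|w\|\le W$ and $\mathbb E\mathcal D\le\delta\le1$. Put $M=W+\sqrt{1+m+R^2}$. Then*

$$W_1(\operatorname{Law}\hat z_0,p_0)\le\mathbb E\|\hat z_0-z_0\|\le CM\exp\left(-c\sqrt{\frac{\log(1/\delta)}{(d+1)(m+d+R^2)}}\right).$$

*When $m=0$, the right side can be replaced by $CM\delta^{c/d^2}$.*

## 4 EXAMPLES

### 4.1 The rate at positive times is exactly first order

**Proposition 2.** *On $\mathbb T$, let $p_0=\frac25\delta_{-1/3}+\frac15\delta_0+\frac25\delta_{1/3}$. Off finitely many lines, the material derivative $\mathrm D_tv_\star$ vanishes, so the ideal SRTF field $v_\star-\frac{t-r}2\mathrm D_tv_\star$ equals $v_\star$. For $w=v_\star$ and $K\equiv3\pmod6$,*

$$\mathbb E\|\hat z_0-z_0\|\ge\frac1{10K},\qquad \mathbb P\Big(\|\hat z_{2/3}-z_{2/3}\|\ge\frac2{27K}\Big)\ge\frac19.$$

Here $\mathcal D=1/K$ at $n=\rho=0$. The linear dependence in Theorem 2(i) is therefore optimal, and the $K^{-2}$ conclusion of SRTF is false for general data.

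### 4.2 An almost-everywhere boundary condition is not enough

Let $p_0$ be uniform on $\mathbb T$, so that $v_\star=0$. For $z\in[0,1)$, let $\Psi_{r,t}(z)=\min(z,r)$ if $z\le t$, and $\Psi_{r,t}(z)=z$ otherwise. These jumps compose exactly. Their field is bounded and vanishes near every diagonal point off the line $z=t$. Both population losses are thus minimal, yet $\Psi_{0,1}\equiv0$. Condition (B) excludes this field.

## 5 CONCLUSION

On the crystal manifold, semigroup identification and convergence of the deterministic sampler need no smoothness of the data or the model. The final error is polynomial in the defect at every fixed confidence level.

We do not know the optimal exponent $\gamma$, or whether the expected error is polynomial when $m>0$. For smooth data with moderate $L_z$, the SRTF bound at $t=0$ remains sharper. Its identification of the Taylor coefficient, Proposition 1(iii) there, concerns smooth fields and is not extended here.

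## APPENDIX ROADMAP

Sections A.1–A.3 prove Proposition 1, and A.4 transfers it to discrete chains. Sections A.5–A.7 prove the remaining statements. We use two outside results.

- **Chain rule** (Serrin & Varberg, 1969). If $g$ is bounded and Borel and $u$ is absolutely continuous, then $\frac d{ds}\int_0^{u(s)}g=g(u(s))u'(s)$ almost everywhere.
- **Superposition** (Ambrosio et al., 2008, Theorem 8.2.1). Suppose a narrowly continuous family of probability laws $p_t$ on Euclidean space solves the continuity equation for a Borel field $v$ with $\iint|v|^2dp_t\,dt<\infty$. Then some probability law on absolutely continuous integral curves of $v$ has marginals $p_t$.

## A THEORY: PROOFS

### A.1 A comparison of two clocks

**Lemma 1.** *Let $H$ be bounded and nondecreasing on $\mathbb R$, and let $\alpha<\beta$ be absolutely continuous on $[s_1,s_2]$. Put $\Delta=H(\beta)-H(\alpha)$. Suppose that $\beta'\le e^\Delta$ and $\alpha'\ge e^{-\Delta}$ almost everywhere on $\{\beta-\alpha<h_0\}$. If $h_1:=e^{2\operatorname{osc}H}(\beta-\alpha)(s_1)<h_0$, then $\beta-\alpha\le h_1$ throughout.*

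*Proof.* Until $\beta-\alpha$ first reaches $h_0$, the chain rule gives

$$\frac d{ds}\int_\alpha^\beta e^{-2H}\le e^{-2H(\beta)+\Delta}-e^{-2H(\alpha)-\Delta}=0.$$

Hence $\beta-\alpha\le h_1$ up to that time, and $h_0$ is never reached. □

### A.2 Stability while the time is halved

Index the faces of the cube by $\nu\in\{\pm e_1,\dots,\pm e_d\}$. Put $\theta_\nu=\frac12-\langle\nu,v_\star^F\rangle\in(0,1)$ and $\theta=\min_\nu\theta_\nu$, with $\theta=1$ if $d=0$. Let

$$\sigma(\xi)=\big(1+|\xi|^2/(4m)\big)^{-2m}\ge k(\xi),$$

with $\sigma=1$ if $m=0$. Fix $b\in(0,1]$ and a trajectory on $[b/4,b]$ with $Z(z_{b/4},b/4)>0$. Put $B^+=f_b+2bQ$ and

$$S_b=\int_{B^+}\sigma(\xi_{(z_b,b)})\,d\mu,\qquad \Gamma_b=2R^2+\frac2b\int_{b/4}^b|v_\star^E(z_t,t)|^2dt,$$

$$L_b=1+m+2\Gamma_b+\log\frac{S_b}{(\theta Z)(z_{b/4},b/4)}.$$

**Lemma 2.** *We have $L_b\ge1+m+\Gamma_b$. Along the trajectory, $Z>0$ and $|v_\star^E|\le C\sqrt{L_b}$. Let $\Lambda_b=e^{C(d+1)L_b}$ and $0<\rho\le b/\Lambda_b$. Then every $\rho$-path on a subinterval of $[b/2,b]$ that starts within $\rho$ of the trajectory stays within $\Lambda_b\rho$ of it.*

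*Proof.* Write $L,\Gamma$ for $L_b,\Gamma_b$. Use the time $s=1-t/b\in[0,\frac34]$, and let $P_s$, $x(s)$ and $\xi_s$ refer to the trajectory.

*Step 1 (nested cubes).* For any $P=(z,t)$ put $Y_\nu(P)=(\langle\nu,f\rangle-t/2)/b$. Given a vector $Y=(Y_\nu)$, define functions of $f'$ by

$$\chi_0=\mathbf 1\{\langle\nu,f'\rangle/b>Y_\nu\text{ for all }\nu\},\qquad \chi_\nu=(\langle\nu,f'\rangle/b-Y_\nu)\chi_0.$$

The index $i$ will range over $0$ and the faces. Each $\chi_i$ is nonincreasing in every coordinate of $Y$. Write $\chi_i^P$ for its value at $Y(P)$, and put $A_i(P)=\int\chi_i^Pk(\xi_P)\,d\mu$. By (2),

$$A_0=Z,\qquad A_\nu=(t/b)\,\theta_\nu Z. \tag{4}$$

Along the trajectory, $Y_\nu(s):=Y_\nu(P_s)$ has derivative $\theta_\nu(P_s)>0$. So $\chi_i^s:=\chi_i^{P_s}$ is nonincreasing in $s$. Also,

$$\xi_s'=(b/t)(\xi_s-x'-v_\star^E). \tag{5}$$

The derivatives of $\log k(\xi_s)$ and $\log\sigma(\xi_s)$ both equal $-\langle\xi_s,\xi_s'\rangle$ times a factor in $(0,1]$. Since $-\langle\xi,\xi-y\rangle\le|y|^2/4$ and $b/t\le4$, both are at most $2R^2+2|v_\star^E|^2$. Neither kernel can therefore grow by more than a factor $e^\Gamma$ on any subinterval.

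It follows that $S_b\ge Z(P_0)\ge e^{-\Gamma}Z(P_{3/4})$, which gives $L\ge1+m+\Gamma$. It also follows that $A_i(P_s)\ge\frac14e^{-\Gamma}(\theta Z)(P_{3/4})$. With $a=e^{-2L}S_b$, we obtain for all $s\in[0,\frac34]$

$$A_i(P_s)\ge a,\qquad \int_{B^+}\sigma(\xi_s)\,d\mu\le e^{3L}a,\qquad \theta_\nu(P_s)\ge e^{-3L}. \tag{6}$$

Extend $Y_\nu$ to $\mathbb R$, with slope $\theta_\nu(P_0)$ below $0$ and slope $1$ above $\frac34$. For $u\in[-\frac12,0)$, define $\chi_i^u$ from $Y(u)$ and put $\xi_u=\xi_0$. Then $\chi_i^u\le2\cdot\mathbf 1_{B^+}$ for all $u\in[-\frac12,\frac34]$.

*Step 2 (a kernel with heavier tails).* Put $\tilde k=k+e^{-6L}\sigma$ and $\kappa^2=C_1L$. The inequality $\log(1+y)\le\log4+y/4$ gives $\sigma\ge e^{-3L-|\xi|^2/8}$. For $C_1$ large we therefore have $\kappa\ge\max(1,R,\sqrt m)$, and $|\xi|^3k\le e^{-6L}\sigma$ whenever $|\xi|\ge\kappa$. Together with $|\nabla\log\sigma|\le\min(\sqrt m,4m/|\xi|)$, this gives

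$$(|\xi|+\kappa)^jk\le(2\kappa)^j\tilde k\quad(0\le j\le3),\qquad (|\xi|+\kappa)|\nabla\log\tilde k|\le C\kappa^2. \tag{7}$$

By (6), $\int\chi_0^s\tilde k(\xi_s)d\mu\le2Z(P_s)$. Since $(x-x')/t=\xi-x'$, (7) with $j=1$ gives $|v_\star^E(P_s)|\le4\kappa$. Then (5) and (7) give

$$\Big|\frac d{du}\log\tilde k(\xi_u)\Big|\le C_2\kappa^2, \tag{8}$$

where we take $C_2\ge1$. On $[-\frac12,\frac34]$ define

$$H_i(u)=2C_2\kappa^2u-\log\int\chi_i^u\tilde k(\xi_u)\,d\mu.$$

The integral lies in $[a,4e^{3L}a]$, so $\operatorname{osc}H_i\le CL$. For $\alpha\le s\le\beta$ in this interval, put

$$h=\beta-\alpha,\qquad D_i=H_i(\beta)-H_i(\alpha),\qquad A_i^+=\int\chi_i^\alpha\tilde k(\xi_s)d\mu,\qquad A_i^-=\int\chi_i^\beta\tilde k(\xi_s)d\mu.$$

By (8),

$$D_i\ge\kappa^2h+\log(A_i^+/A_i^-)\ge\kappa^2h. \tag{9}$$

In particular, $H_i$ is nondecreasing. Extend it to $\mathbb R$ by constants.

*Step 3 (the velocity in a window).* Suppose now that $s\in[0,\frac12]$ and $h<h_0:=c/\kappa^2$, with $c$ small. The *window* is the set of points $P=(x,f,t_P)$ with

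$$1-t_P/b\in[\alpha,\beta],\qquad Y_\nu(\alpha)\le Y_\nu(P)\le Y_\nu(\beta)\ \text{ for all }\nu,\qquad |x-x(s)|\le4\kappa bh.$$

It contains $P_u$ for every $u\in[\max(\alpha,0),\beta]$. We claim that all $P,P'$ in the window satisfy

$$\frac{\theta_\nu(P)}{\theta_\nu(P')}\le e^{C_3(D_0+D_\nu)},\qquad |v_\star^E(P)-v_\star^E(P_s)|\le\kappa(e^{C_3D_0}-1). \tag{10}$$

With $t=b(1-s)$, we have $t_P\ge b/4$ and

$$t_P(\xi_P-\xi_s)=x-x(s)+(t_P-t)(x'-\xi_s).$$

Thus $|\xi_P-\xi_s|\le20h(|\xi_s|+\kappa)$. On the segment from $\xi_s$ to $\xi_P$, the quantity $|\xi|+\kappa$ stays within a factor $2$ of its initial value. By (7), so does $\tilde k$.

Let $\psi(\xi)=(\xi-x')k(\xi)/\kappa$. Then $|\psi|\le2\tilde k$ and $\|\nabla\psi\|_{\rm op}\le2(|\xi|+\kappa)^2k/\kappa$. Applying (7) with $j=2,3$ on the segment gives

$$|k(\xi_P)-k(\xi_s)|+|\psi(\xi_P)-\psi(\xi_s)|\le C\kappa^2h\,\tilde k(\xi_s). \tag{11}$$

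Since $\chi_i^\beta\le\chi_i^P\le\chi_i^\alpha$, (11) and (9) give

$$\Big|A_i(P)-\int\chi_i^\beta k(\xi_s)d\mu\Big|\le C\big[(1+\kappa^2h)A_i^+-A_i^-\big]\le C(e^{D_i}-1)A_i^-.$$

So $A_i$ varies over the window by at most $C(e^{D_i}-1)A_i^-$. The same argument bounds the variation of $N(P)=\int\chi_0^P\psi(\xi_P)d\mu$ by $C(e^{D_0}-1)A_0^-$.

For a lower bound, (6) and (8) give $A_i^-\ge a/2$. Then (11) and (6) give

$$A_i(P)\ge\int\chi_i^\beta k(\xi_P)d\mu\ge(1-C\kappa^2h)A_i^--2e^{-3L}a\ge\tfrac12A_i^-.$$

Consequently $A_i(P)/A_i(P')\le1+C(e^{D_i}-1)\le e^{CD_i}$, by Bernoulli's inequality. Also $t_{P'}/t_P\le1+4h\le e^{4D_0}$. The first part of (10) now follows from (4). The second follows in the same way from $|v_\star^E(P_s)|\le4\kappa$ and the identity

$$v_\star^E(P)-v_\star^E(P_s)=\frac{\kappa\,(N(P)-N(P_s))+v_\star^E(P_s)\,(A_0(P_s)-A_0(P))}{A_0(P)}.$$

*Step 4 (clocks).* Let the $\rho$-path have Euclidean part $\hat x(s)$ and face positions $\hat Y_\nu(s)$. Define

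$$u_\nu=Y_\nu^{-1}(\hat Y_\nu(s)),\qquad u_E=s+\frac{|\hat x(s)-x(s)|}{\kappa b},\qquad \zeta=2e^{3L}\rho/b,$$

$$\alpha=\min(s,\min_\nu u_\nu)-\zeta,\qquad \beta=\max(u_E,\max_\nu u_\nu)+\zeta.$$

Thus $u_\nu$ is the time at which the exact face reaches the position of the perturbed one. The slopes of $Y_\nu$ lie in $[e^{-3L},1]$. So these functions are absolutely continuous, and initially $\beta-\alpha\le3\zeta$.

Put $H=C_3\sum_iH_i$ and $\Delta=H(\beta)-H(\alpha)$, and consider a time with $\beta-\alpha<h_0$. A point $P$ within $\rho$ of the perturbed state and time has $|Y_\nu(P)-\hat Y_\nu|\le2\rho/b$. By the choice of $\zeta$ and $u_E$, it lies in the window. Hence $\hat Y_\nu'$ lies in the closed convex hull of the values of $\theta_\nu$ on the window. The chain rule gives

$$u_\nu'=\hat Y_\nu'\big/\theta_\nu(P_{\max(u_\nu,0)}).$$

By (10), $e^{-\Delta}\le u_\nu'\le e^\Delta$ and $u_E'\le e^\Delta$. Almost everywhere, the derivative of a finite maximum or minimum equals that of one of its terms. So Lemma 1 applies.

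Since $\operatorname{osc}H\le C(d+1)L$, the assumption on $\rho$ ensures $3\zeta e^{2\operatorname{osc}H}<h_0$. We conclude that

$$\|\hat z-z\|\le\kappa b(\beta-\alpha)\le6\kappa e^{3L+2\operatorname{osc}H}\rho\le\Lambda_b\rho.\qquad\square$$

### A.3 Proof of Proposition 1

Differentiating expectations along the bridge shows that $(p_t,v_\star)$ solves the continuity equation, and $\mathbb E\|v_\star\|^2\le1+m+R^2$. Embed $\mathcal M$ as a closed submanifold of $\mathbb R^{m+2d}$ and apply superposition. The curves lie in $\mathcal M$ at rational times, and hence at all times. This gives a random trajectory with $z_t\sim p_t$. Almost surely $Z>0$ at all times $2^{-j}$, and then on $(0,1]$ by Lemma 2.

*Moments.* At any fixed times $t,b$,

$$\begin{aligned}
\mathbb Ee^{|v_\star^E|^2/8}&\le2^{m/2}e^{R^2/4},&\qquad \mathbb E\theta^{-1/2}&\le1+4d,\\
\mathbb E\big[S_b/Z(z_b,b)\big]&\le2^{d+m/2},& \mathbb EZ^{-1/2}&\le t^{-m-d}2^me^{R^2/4}.
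\end{aligned}\tag{12}$$

The first two follow from conditional Jensen applied to $G-X$ and to $\frac12-\langle\nu,U\rangle$, which is uniform on $(0,1)$.

For the third, the density formula and Fubini give the bound $2^d(2\pi)^{-m/2}\int\sigma$. If $m\ge1$ and $T\sim\mathrm{Gamma}(2m,1)$, then $\sigma(\xi)=\mathbb Ee^{-T|\xi|^2/(4m)}$. Therefore

$$(2\pi)^{-m/2}\int\sigma=\mathbb E(2m/T)^{m/2}\le\big(\mathbb E(2m/T)^m\big)^{1/2}\le2^{m/2}.$$

For the fourth, use the density formula and $Z\le e^{-(|x|-R)_+^2/2}\le e^{R^2/2-|x|^2/4}$.

*Summing over scales.* Let $b_j=2^{-j}$ and $J=\lceil\log_2(1/t_{\min})\rceil$. Write $Z_j,\theta_j$ for the values at time $b_j$. Telescoping and $Z\le1$ give

$$\sum_{j<J}L_{b_j}\le\sum_{j<J}\Big(1+m+2\Gamma_{b_j}+\log\frac{S_{b_j}}{Z_j}+\log\frac1{\theta_{j+2}}\Big)+\log\frac1{Z_J}+\log\frac1{Z_{J+1}}.$$

By Jensen's inequality, a common bound on exponential moments passes to averages over time, whatever the dependence. Apply Markov's inequality and (12), each with failure probability $\eta/5$, to the three random averages and the two final terms. With probability at least $1-\eta$,

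$$\sum_{j<J}L_{b_j}\le CJ\ell.$$

A $\rho$-path is a $\rho'$-path for every $\rho'\ge\rho$. We may therefore apply Lemma 2 on successive intervals $[b_j/2,b_j]$, multiplying $\rho$ by $\Lambda_{b_j}$ each time. Its smallness conditions hold if $\rho\prod_j\Lambda_{b_j}\le t_{\min}$, and $\prod_j\Lambda_{b_j}\le e^{C(d+1)J\ell}$. Also $|x_t|\le R+t|v_\star^E|\le C\sqrt{J\ell}$. This proves stability with the stated $\Lambda$.

*Uniqueness.* Let $\eta\to0$ and take a sequence $t_{\min}\to0$. Almost every trajectory is then stable for every $t_{\min}$. Any other trajectory starting at one of its points is a $\rho$-path for every $\rho>0$, so it coincides with it. The random trajectory is thus determined by $z_1$. Restricting to a $\sigma$-compact set of paths of full measure makes this dependence Borel.

*The case $m=0$.* Use a single interval with $b=1$, and follow the trajectory down to $t_{\min}/2$. The functions $A_i(u)=\int\chi_i^ud\mu$ are nonincreasing on $[-\frac12,1-t_{\min}/2]$. Their values lie in $[a,2^{d+1}]$, where now

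$$a=\tfrac12t_{\min}(\theta Z)(z_{t_{\min}/2},t_{\min}/2).$$

By (4), all face speeds are at least $a$. In a window, $A_i(\beta)\le A_i(P)\le A_i(\alpha)$. So $\theta_\nu(P)/\theta_\nu(P')\le e^\Delta$ with

$$H(u)=-\log(1-u)-\sum_i\log A_i(u).$$

Step 4, with $\zeta=2\rho/a$ and $h_0=t_{\min}/2$, gives $\Lambda=(2^d/a)^{Cd}$. By (12), $a\ge(\eta t_{\min}^d)^C$ with probability at least $1-\eta$. □

### A.4 From paths to discrete chains

**Lemma 3.** *Let $(z_t)$ be $(\Lambda,t_{\min})$-stable, and let $t_j=t_0-jh\in[t_{\min},1]$ for $0\le j\le N$, with $h>0$. Suppose that $y_0=z_{t_0}$ and*

$$y_{j+1}=y_j-h\omega_j+e_j,\qquad \omega_j\in V_\rho(y_j,t_j).$$

*If $\delta:=\rho+h+\sum_{j<N}\|e_j\|\le\Lambda^{-6}$, then $\|y_j-z_{t_j}\|\le\Lambda^6\delta$ for all $j\le N$.*

*Proof.* Suppose the conclusion holds through index $j$. For $i\le j$, the point $y_i$ is within $1$ of the trajectory. Since $\rho\le t_{\min}/2$, the bounds after (2) give $\|\omega_i\|\le4\Lambda^2$.

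Consider the polygon starting at $y_0$ with velocity $\omega_i$ on $[t_{i+1},t_i]$. On that interval it is within $4\Lambda^2h+\sum_l\|e_l\|$ of $y_i$. It is therefore a $4\Lambda^2\delta$-path down to time $t_{j+1}$. Stability and $\Lambda\ge2$ give

$$\|y_{j+1}-z_{t_{j+1}}\|\le4\Lambda^3\delta+\delta\le\Lambda^6\delta.\qquad\square$$

### A.5 Proof of Theorem 1

(i) Displacements along a trajectory add, which gives (S). The field $v_\star$ is locally bounded for $t>0$. So short trajectory segments starting near $(z,t)$ stay within $\rho$ of it, and their average velocities lie in $V_\rho(z,t)$. This gives (B).

(ii) Fix $(z_t,t)\in\Omega\cap\Omega_\star$ and $0<r<t$. Choose $\Lambda$ so that the trajectory is stable down to $r$. By Fatou's lemma, $Z$ is lower semicontinuous. Hence, for small $\varepsilon\in(0,1)$, the compact tube

$$\mathcal T=\{(y,s):r\le s\le t,\ \|y-z_s\|\le\varepsilon\}$$

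lies in $\{Z>0\}$. Put $\rho=\varepsilon/(3\Lambda^6)$. For all sufficiently small $h$,

$$\operatorname{dist}(w(y,s-h,s),V_\rho(y,s))\le\rho\qquad\text{on }\Omega\cap\mathcal T. \tag{13}$$

Otherwise there are violations with $h\to0$, and a subsequence of their points converges in $\mathcal T$. The set $V_{\rho/2}$ at the limit is eventually contained in the sets $V_\rho$ at these points, contradicting (B).

Take such an $h=2^{-n}(t-r)\le\rho$. By (S), the jump from $(z_t,t)$ to $r$ is a composition, in the cover, of jumps of length $h$ through points of $\Omega$. While these points lie in $\mathcal T$, (13) makes them a chain with $\delta\le3\rho$. Lemma 3 then places the next point in $\mathcal T$ as well. By induction,

$$(t-r)\|w(z_t,r,t)-u_\star(z_t,r,t)\|\le\varepsilon.$$

Let $\varepsilon\to0$.

For $r=0$, the midpoint law and the case just proved give $\Psi_{0,t}(z_t)=\Psi_{0,s}(z_s)$ for every $s=2^{-j}t$. The right side tends to $z_0$ by boundedness. □

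### A.6 Proofs of Theorem 2 and Corollary 1

*Part (i).* Take the stable set of Proposition 1, which does not depend on the sampler. Order the leaves by their starting times $t_j=1-jh$, with starting points $y_j$, and put $y_{1/h}=\hat z_0$. Since

$$\Psi_{r,t}(z)=\Psi_{r,s}(\Psi_{s,t}(z))-\mathcal R[w](z,r,t),$$

induction on $n$ gives

$$y_{j+1}=y_j-h\,w(y_j,t_{j+1},t_j)-\sum_{\text{inner jumps ending at }t_{j+1}}\mathcal R[w]. \tag{14}$$

At the sampler's grid times, $y_j=\hat z_{t_j}$. Let $\omega_j$ be a point of $V_\rho(y_j,t_j)$ nearest to the leaf velocity. Then (14) is a chain whose parameter $\delta$ in Lemma 3 is at most $\mathcal D$. That lemma proves the claim once $C_0$ is large enough that $\Lambda^6\le t_{\min}^{-\gamma}$.

For the last sentence of (i), translate the given trajectory segments so that they join continuously. Each translation has norm at most $\epsilon$. The result is an $\epsilon$-path that passes within $\epsilon$ of every iterate. The error is therefore at most $(\Lambda+1)\epsilon$.

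*Part (ii).* Suppose the trajectory is stable, $\mathcal D\le\delta$, and $\Lambda^6\delta\le t_{\min}$. Some leaf time $t_j$ lies in $[t_{\min},2t_{\min}]$. There Lemma 3 gives $\|y_j-z_{t_j}\|\le t_{\min}$, while (14) gives $\|\hat z_0-y_j\|\le2Wt_{\min}+\delta$. Hence

$$\|\hat z_0-z_0\|\le2(1+W)t_{\min}+\int_0^{2t_{\min}}\|v_\star(z_t,t)\|\,dt. \tag{15}$$

If $\delta^{1/\gamma}\le\frac12$, choose $t_{\min}=\delta^{1/\gamma}$ and apply Proposition 1 with $\eta/2$. For large $C_0$ we have $\Lambda^6\delta\le t_{\min}$. By (12), Jensen and Markov, the integral in (15) is at most $Ct_{\min}\sqrt\ell$ with probability at least $1-\eta/2$.

If $\delta^{1/\gamma}>\frac12$, use instead $\|\hat z_0-z_0\|\le W+\delta+\int_0^1\|v_\star\|dt$, and bound the integral in the same way. □

*Corollary 1.* Suppose $t_{\min}=\eta\le\frac12$ satisfies $\Lambda^6\sqrt\delta\le\eta$. Outside an event of probability at most $\eta+\sqrt\delta\le2\eta$, the trajectory is stable and $\mathcal D\le\sqrt\delta$, so (15) holds. On that event the error is at most $W+\int_0^1\|v_\star\|dt$. Cauchy–Schwarz gives

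$$\mathbb E\|\hat z_0-z_0\|\le CM\sqrt\eta.$$

In general $\log\Lambda\le C(d+1)(m+d+R^2)\log^2(1/\eta)$. So we may take

$$\log(1/\eta)=c\sqrt{\frac{\log(1/\delta)}{(d+1)(m+d+R^2)}}.$$

For $m=0$ we have $\Lambda\le\eta^{-Cd^2}$, and we may take $\eta=\delta^{c/d^2}$. If either choice exceeds $\frac12$, the bound $\mathbb E\|\hat z_0-z_0\|\le M$ suffices. □

**Remark (Mean subtraction).** SRTF applies a projection $\Pi$ that removes the common translation of the atoms. If $p_0$ is invariant under these translations, so is $V_\rho$. Adding the shifts $-h\sum_{i<j}(I-\Pi)\omega_i$ turns a chain with velocities $\Pi\omega_j$ into one with velocities $\omega_j$. The bounds of Theorem 2 in terms of $\mathcal D$ therefore hold modulo translation, with $\Pi V_\rho$ in (3).

### A.7 Proof of Proposition 2

Off the lines where an atom meets the boundary of $(z-t/2,z+t/2)$, the velocity is locally either $0$ or $(z-\bar z)/t$ with a constant posterior mean $\bar z$. In both cases $\mathrm D_tv_\star=0$. An Euler step follows the straight line toward $\bar z$.

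Start at $y\in(0,\frac16)$; negative $y$ is symmetric. Initially $\bar z=0$, and the path is $ty$. The atom $-\frac13$ leaves the interval at

$$t_*=\frac2{3-6y}\in(\tfrac23,1),$$

after which $\bar z=\frac29$. The sampler turns at the largest grid time $\hat t\le t_*$, and $\hat t\ge\frac23$. The two paths then follow lines $\frac29+t\omega$, with

$$\omega_*=y-\frac2{9t_*}=\frac{5y-1}3,\qquad \hat\omega=y-\frac2{9\hat t}.$$

Both slopes lie in $(-\frac13,0)$. On such a line the atom $0$ leaves at time $2/(9(\frac12-\omega))$, and the atom $\frac13$ leaves at time $1/(9(\frac12+\omega))$. Both times are below $\frac23$. Unless $\omega=-\frac16$, they lie on opposite sides of the grid time $\frac13$. So either path ends at $\frac13$ if its slope exceeds $-\frac16$, and at $0$ if its slope is smaller.

Let $\frac1{10}<y<\frac1{10}+\frac3{20K}$, so that $\omega_*>-\frac16$. On this range $dt_*/dy<3$, which gives $\frac56<t_*<\frac56+\frac1{2K}$. Since $5K/6$ is a half-integer, $\hat t=\frac56-\frac1{2K}$. By convexity of $1/t$,

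$$\hat\omega\le y-\frac4{15}-\frac4{25K}<-\frac16.$$

The endpoints differ by $\frac13$. Counting both signs, such draws have probability $\frac3{10K}$, which proves the first bound.

At time $\frac23$ the paths differ by $\frac4{27}(1/\hat t-1/t_*)\ge\frac4{27}(t_*-\hat t)$. Counting both signs, $t_*$ has density $2/(3t^2)\ge\frac23$ on $(\frac23,1)$. The set where $t_*-\hat t\ge\frac1{2K}$ has length $\frac16$, which proves the second bound. □
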